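# Selective inference for spikes estimated from calcium imaging data: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spikes estimated from calcium imaging data by $\ell_0$ optimization can be tested on the same data, provided that the test conditions on their selection. Chen, Jewell and Witten showed that the conditioning set is obtained by comparing two piecewise quadratic functions. They also showed that, when the number of pieces is treated as a constant, it can be computed in $O(h^2)$ operations for a window of half-width $h$. Their proof propagates collections of bivariate piecewise quadratic functions through the window. We give a shorter proof that needs no such functions. The data before the window act as a single observation, and so do the data after it. What remains is a shortest path problem on at most $2h+3$ vertices, whose arc lengths have a closed form. The characterization of the conditioning set, its piecewise quadratic description and the operation count can all be read off from this graph.

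*Key words:* Calcium imaging; Changepoint detection; Dynamic programming; Selective inference; Shortest paths.

## 1. Introduction

Calcium imaging records a neuron's activity indirectly, through a fluorescence trace that jumps at each spike and then fades. A standard model for the trace (Vogelstein and others, 2010) is

$$
Y_t=c_t+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad c_t=\gamma c_{t-1}+z_t, \tag{1}
$$

where $c_1,\dots,c_T$ is the unobserved calcium, $\gamma$ is a known decay rate, and $z_t\ge0$ vanishes except at spikes. Following Jewell and Witten (2018) and Jewell and others (2020), the spikes can be estimated by solving

$$
\underset{x_1,\dots,x_T\ge0}{\text{minimize}}\ \left\{\frac12\sum_{t=1}^T(y_t-x_t)^2+\lambda\sum_{t=1}^{T-1}1(x_{t+1}\ne\gamma x_t)\right\}. \tag{2}
$$

A test of an estimated spike must allow for the fact that the data chose it. Chen, Jewell and Witten (2023), henceforth CJW, do this by selective inference (Fithian and others, 2014; Lee and others, 2016). Their $p$-values and confidence intervals require the set $\mathcal S$ of perturbations of the data, along one direction, under which the spike is still estimated. Their main result, Propositions 3–5 of that paper, characterizes $\mathcal S$ and bounds the cost of computing it.

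Two approaches to sets of this kind were developed for changes in mean. Jewell and others (2022) compare two optimal costs, and reuse the cost functions that functional pruning (Rigaill, 2015; Maidstone and others, 2017) provides for the unperturbed data. They then cross the perturbed window with a recursion in two variables, the perturbation and the fitted level. CJW adapt this approach to (2). Duy and others (2020) instead run the classical segmentation recursion (Bellman, 1961; Jackson and others, 2005) on functions of the perturbation alone. This is simpler, but the recursion covers the whole series, so it does not give a cost per test that is free of $T$. More recent work treats other conditioning events and models (Carrington and Fearnhead, 2023, 2024), or simplifies the pruning used for estimation (Romano and others, 2026).

In this paper, we show that the univariate recursion suffices for the whole of CJW's result. The comparison of two costs and the reuse of the outer cost functions are due to Jewell and others (2022). The recursion on univariate functions is due to Duy and others (2020), and the closed form for an ordinary segment is essentially that of Jewell and Witten (2018). Our contribution is to treat each outer cost function as the loss of one extra observation. The fitted level can then be eliminated explicitly, before any recursion is run.

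Section 2 states the theorem, and Section 3 breaks it into three elementary propositions. Section 4 derives the $p$-values and confidence intervals, and Section 5 compares the two proofs. All proofs are in the Appendix, and none relies on a result from the papers above.

We write $y$ for a realization of $Y$, $\Pi_\nu^\perp$ for the projection onto the orthogonal complement of $\nu$, and $u_+=\max(u,0)$. A continuous function of one variable is *piecewise quadratic* if its domain splits into finitely many nondegenerate intervals, its *pieces*, on each of which it is a polynomial of degree at most two. Such a function is stored as an ordered list of pieces. A square root counts as one arithmetic operation.

## 2. The conditioning set for an estimated spike

### 2.1 Defining the set $\mathcal S$

We use the changepoint form of (2), with $\lambda\ge0$:

$$
\underset{A\subseteq\{1,\dots,T-1\},\ x\ge0}{\text{minimize}}\ \left\{\frac12\sum_{t=1}^T(y_t-x_t)^2+\lambda|A|\right\}\quad\text{subject to } x_{t+1}=\gamma x_t\text{ for } t\notin A. \tag{3}
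$$

If $\lambda>0$, an optimal $A$ is exactly the set of jumps of $x$, since any other element could be dropped. Thus (2) and (3) estimate the same spikes. Let $\mathcal M(y)$ be the set of timepoints that belong to some optimal $A$. This treatment of ties is the one implicit in CJW's characterization.

Fix $1\le\tau<T$ and $h\ge1$. Let $I_-=\{\tau-h+1,\dots,\tau\}$ and $I_+=\{\tau+1,\dots,\tau+h\}$, both truncated to $\{1,\dots,T\}$. CJW test $H_0:\nu^\top c=0$ against $H_1:\nu^\top c>0$, where

$$
\nu_t=\frac{\gamma^{t-\tau-1}\,1(t\in I_+)}{\sum_{s\in I_+}\gamma^{2(s-\tau-1)}}-\gamma\,\frac{\gamma^{t-\tau}\,1(t\in I_-)}{\sum_{s\in I_-}\gamma^{2(s-\tau)}}. \tag{4}
$$

The perturbed data and the conditioning set are

$$
y'(\phi)=\Pi_\nu^\perp y+\phi\,\frac{\nu}{\|\nu\|_2^2},\qquad \mathcal S=\{\phi:\tau\in\mathcal M(y'(\phi))\}.
$$

### 2.2 The theorem of Chen, Jewell and Witten

For $\alpha\ge0$, define

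- $L_s(\alpha;y)$, the optimal value of (3) for the data $y_1,\dots,y_s$, subject to $x_s=\alpha$;
- $R_s(\alpha;y)$, the optimal value of (3) for the data $y_s,\dots,y_T$, subject to $x_s=\alpha$.

These are CJW's $\mathrm{Cost}(y_{1:s},\alpha;\gamma)$ and $\mathrm{Cost}(y_{T:s},\alpha;1/\gamma)$. Indeed, their defining formula is the first minimum with the sets $A$ grouped by last changepoint, and $x_{t+1}=\gamma x_t$ read backwards is $x_t=\gamma^{-1}x_{t+1}$.

For fixed $A$, the segment containing $s$ contributes $\frac12\sum_t(y_t-\alpha\gamma^{t-s})^2$, and the other segments contribute a constant. Hence *each of $L_s$ and $R_s$ is a minimum of finitely many strictly convex quadratics in $\alpha$.*

**Theorem 1** (CJW, Propositions 3–5). *Let $\gamma>0$, and let $\nu\neq0$ vanish outside $I_-\cup I_+$. Let $C(\phi)$ and $C'(\phi)$ be the optimal values of (3) for the data $y'(\phi)$, subject to $\tau\in A$ and to $\tau\notin A$, respectively.*

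*(i) We have $\mathcal S=\{\phi:C(\phi)\le C'(\phi)\}$, and*

$$
\begin{aligned}
C(\phi)&=\min_{\alpha\ge0}L_\tau(\alpha;y'(\phi))+\min_{\alpha\ge0}R_{\tau+1}(\alpha;y'(\phi))+\lambda,\\
C'(\phi)&=\min_{\alpha\ge0}\big\{L_\tau(\alpha;y'(\phi))+R_{\tau+1}(\gamma\alpha;y'(\phi))\big\}.
\end{aligned} \tag{5}
$$

*(ii) The functions $C$ and $C'$ are piecewise quadratic, and $\mathcal S$ is a finite union of intervals.*

*(iii) Suppose that $L_{\tau-h}(\cdot\,;y)$ and $R_{\tau+h+1}(\cdot\,;y)$ are given, with at most $k\ge1$ pieces each. (An input whose index lies outside $\{1,\dots,T\}$ is not needed.) Then $C$, $C'$ and $\mathcal S$ can be computed using $O((h+k)^2)$ sums, minima and comparisons of pairs of piecewise quadratic functions of $\phi$. If these have at most $K$ pieces, the total cost is $O(K(h+k)^2)$ arithmetic operations.*

CJW's proof of their Proposition 5 assumes throughout that numbers of pieces are bounded by a constant. Under that convention, (iii) is their $O(h^2)$ bound. Their Proposition 4 also records a bivariate recursion, which is their means of proving (ii) and (iii). We do not need it, but Appendix A.5 recovers it as a by-product and checks that our use of the convention is no stronger than theirs.

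## 3. Computation of the conditioning set

The argument has three steps.

- Section 3.1 turns (3) into a shortest path problem on any chosen window.
- Section 3.2 evaluates the arc lengths when that window surrounds the support of $\nu$.
- Section 3.3 finds the shortest paths through $\tau$ and avoiding $\tau$.

### 3.1 Reducing (3) to a window

Fix $1\le l<r\le T$, and assign a loss to each of the timepoints $l,\dots,r$:

$$
f_t(\alpha)=\begin{cases}
L_l(\alpha;y'(\phi)), & t=l,\\
\frac12(y'_t(\phi)-\alpha)^2, & l<t<r,\\
R_r(\alpha;y'(\phi)), & t=r.
\end{cases}
$$

Form a graph on the vertices $l-1,l,\dots,r$. For each $a<b$ it has an arc from $a$ to $b$, of length

$$
w_{ab}(\phi)=\lambda+\min_{\theta\ge0}\sum_{t=a+1}^b f_t(\theta\gamma^{t-l}). \tag{6}
$$

**Proposition 1.** *Let $l-1=a_0<a_1<\dots<a_{m+1}=r$. The optimal value of (3) for the data $y'(\phi)$, subject to $A\cap\{l,\dots,r-1\}=\{a_1,\dots,a_m\}$, is*

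$$
\sum_{i=0}^m w_{a_ia_{i+1}}(\phi)-\lambda .
$$

In words, a choice of spikes inside the window is a path from $l-1$ to $r$, and its cost is the length of that path, less $\lambda$. The smallest window, $l=\tau$ and $r=\tau+1$, has just two paths, and their costs are the two formulas in (5).

### 3.2 A closed form for the arc lengths

From now on, take

$$
l=\max(1,\tau-h),\qquad r=\min(T,\tau+h+1). \tag{7}
$$

Then $l\le\tau<r$, and the graph has at most $2h+3$ vertices.

**Proposition 2.** *Each $w_{ab}$ is a minimum of functions of the form*

$$
\lambda+e(\phi)-\frac{u(\phi)_+^2}{2v}, \tag{8}
$$

*where $v>0$, $u$ is affine, and $e$ is a polynomial of degree at most two. All the arcs together need $O((h+k)^2)$ such functions. Their coefficients can be found from the inputs in Theorem 1(iii) in $O((h+k)^2)$ arithmetic operations.*

Each function (8) is piecewise quadratic with at most two pieces. The calcium level plays no further part.

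### 3.3 Computing $\mathcal S$ via shortest paths

**Proposition 3.** *Set $P_{l-1}=Q_r=0$, and define functions of $\phi$ by*

$$
P_b=\min_{l-1\le a<b}\{P_a+w_{ab}\}\quad(l\le b\le\tau),\qquad
Q_a=\min_{a<b\le r}\{w_{ab}+Q_b\}\quad(\tau\le a<r). \tag{9}
$$

*Then*

$$
C=P_\tau+Q_\tau-\lambda,\qquad C'=\min_{l-1\le a<\tau<b\le r}\{P_a+w_{ab}+Q_b\}-\lambda. \tag{10}
$$

The algorithm is therefore to form the arc lengths from (8), evaluate (9) and (10), and compare $C$ with $C'$. Each arc is used once, and Theorem 1 follows; see Appendix A.4. A small example is worked in Appendix A.7.

## 4. Selective $p$-values and confidence intervals

The passage from $\mathcal S$ to inference is standard (Lee and others, 2016; Kivaranovic and Leeb, 2021), and appears in CJW as Propositions 1 and 6. We include it for completeness.

The set $D=\mathcal S\cap(0,\infty)$ depends on $y$ only through $\Pi_\nu^\perp y$. When $D$ has positive length, let $F_\mu$ be the distribution function of $\mathcal N(\mu,\sigma^2\|\nu\|_2^2)$ truncated to $D$. When it has length zero, the test is almost surely not carried out.

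**Proposition 4.** *Assume (1), and condition on $\tau\in\mathcal M(Y)$, $\nu^\top Y>0$ and $\Pi_\nu^\perp Y=\Pi_\nu^\perp y$. Then $\nu^\top Y$ has distribution function $F_{\nu^\top c}$, and the $p$-value $1-F_0(\nu^\top Y)$ is uniform under $H_0$. For $\eta\in(0,1)$, the equations*

$$
F_{\mu_L}(\nu^\top Y)=1-\eta/2,\qquad F_{\mu_U}(\nu^\top Y)=\eta/2
$$

*almost surely have unique solutions, and $[\mu_L,\mu_U]$ covers $\nu^\top c$ with conditional probability $1-\eta$.*

By Theorem 1(ii), $F_\mu$ is a ratio of finite sums of normal interval probabilities.

## 5. Discussion

### 5.1 Comparison with the original proof

CJW obtain (5) from three lemmas and two chains of identities between segmentation problems. They obtain the piecewise quadratic structure from four more lemmas, arranged in two inductions on top of the functional recursion of Jewell and others (2020). Windows that reach the ends of the series are handled separately, and the operation count uses a toolkit for bivariate piecewise quadratic functions. Here, Proposition 1 gives both (5) and the algorithm, and the only calculation is the minimization of one parabola over a half-line.

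The saving comes from the order of minimization. Functional pruning minimizes over the changepoints first and keeps the level as an argument. This is useful outside the window, where it compresses the data into $k$ quadratics. Inside the window, minimizing over the level first is just as fast.

This order also removes a delicate step. CJW use the observation that minimizing a bivariate piecewise quadratic function over one variable leaves a piecewise quadratic function. That is true of the functions they need, but it fails in general when pieces have curved boundaries. For example, $\min_{\alpha\ge0}\{\alpha+|\alpha^2-\phi|\}=\sqrt\phi$ for $\phi\ge1$. With (8), no such principle is required.

### 5.2 The number of pieces

Like CJW, we do not prove that $k$ and $K$ are bounded. Theorem 1(iii) holds whatever their values, and reduces to $O(h^2)$ under their convention. It would be useful to have bounds on these two quantities for data drawn from (1).

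## Appendix

Sections A.1–A.4 contain the entire proof of Theorem 1.

### A.1 Proof of Proposition 1

Let $\mathcal X$ be the set of nonnegative $(x_l,\dots,x_r)$ with $x_{t+1}=\gamma x_t$ for all $t\in\{l,\dots,r-1\}\setminus\{a_1,\dots,a_m\}$. The optimal value $V$ in question satisfies

$$
V\overset{a.}{=}\lambda m+\min_{x\in\mathcal X}\sum_{t=l}^r f_t(x_t)\overset{b.}{=}\lambda m+\sum_{i=0}^m\big(w_{a_ia_{i+1}}-\lambda\big)=\sum_{i=0}^m w_{a_ia_{i+1}}-\lambda .
$$

For $a.$, hold $x_l,\dots,x_r$ fixed. The variables $x_1,\dots,x_{l-1}$ and $A\cap\{1,\dots,l-1\}$ are tied to the rest of (3) only through $x_l$. Minimizing over them turns the first $l$ squared errors, together with the penalty for those changepoints, into $L_l(x_l;y'(\phi))$, by definition. In the same way, minimizing over $x_{r+1},\dots,x_T$ and $A\cap\{r,\dots,T-1\}$ gives $R_r(x_r;y'(\phi))$.

For $b.$, note that $x\in\mathcal X$ if and only if $x_t=\theta_i\gamma^{t-l}$ for $a_i<t\le a_{i+1}$, where $\theta_0,\dots,\theta_m\ge0$ are arbitrary. Minimize over each $\theta_i$ separately and use (6). ∎

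### A.2 Proof of Proposition 2

If $\tau-h\ge1$, then $y'_t(\phi)=y_t$ for $t\le l$, so $f_l$ is the input $L_{\tau-h}(\cdot\,;y)$. By Section 2.2, it is a minimum of finitely many strictly convex quadratics. The polynomial on each piece agrees with one of these at infinitely many points, and so equals it. Hence $f_l$ is the minimum, on all of $[0,\infty)$, of the at most $k$ polynomials stored in the input. If $\tau-h<1$, then $l=1$ and $f_l$ is the single quadratic $\frac12(y_1'(\phi)-\alpha)^2$. The same reasoning applies to $f_r$.

Wherever $f_l$ or $f_r$ occurs in (6), replace it by one of its quadratics. Since $y'(\phi)$ is affine in $\phi$, the sum becomes

$$
\tfrac12v\theta^2-u(\phi)\theta+e(\phi),
$$

with $v$, $u$ and $e$ as in the statement. Its minimum over $\theta\ge0$ is attained at $\theta=u(\phi)_+/v$, and adding $\lambda$ gives (8). The minimum over the choices of quadratics commutes with the minimum over $\theta$, so $w_{ab}$ is the minimum of the resulting functions.

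There are $O(h^2)$ arcs that involve neither $f_l$ nor $f_r$, $O(h)$ that involve exactly one, and one that involves both. The number of functions is therefore $O(h^2+hk+k^2)$. Once the coefficients of $f_t(\theta\gamma^{t-l})$ have been summed cumulatively over $l<t<r$, which takes $O(h)$ operations, each function is obtained in $O(1)$ operations. ∎

### A.3 Proof of Proposition 3

Classifying paths by their last arc shows that $P_b$ is the distance from $l-1$ to $b$. Classifying them by their first arc shows that $Q_a$ is the distance from $a$ to $r$.

By Proposition 1, $C+\lambda$ is the least length of a path from $l-1$ to $r$ that visits $\tau$, which is $P_\tau+Q_\tau$. Likewise, $C'+\lambda$ is the least length of a path that avoids $\tau$. A path avoids $\tau$ if and only if it uses an arc with $a<\tau<b$, and the shortest path using that arc has length $P_a+w_{ab}+Q_b$. ∎

### A.4 Proof of Theorem 1

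(i) Some optimal $A$ contains $\tau$ if and only if $C(\phi)\le C'(\phi)$. Proposition 1 with $l=\tau$ and $r=\tau+1$ gives

$$
C=w_{\tau-1,\tau}+w_{\tau,\tau+1}-\lambda,\qquad C'=w_{\tau-1,\tau+1}-\lambda .
$$

By (6), these are the formulas (5).

(ii) and (iii) Take two piecewise quadratic functions with at most $K$ pieces each, and merge their lists of breakpoints. On each of the fewer than $2K$ resulting intervals, their difference either vanishes identically or has at most two roots. So their sum and their minimum are piecewise quadratic, and the set on which one is at most the other is a finite union of intervals. All three can be computed in $O(K)$ operations.

Now use the window (7). By Proposition 2, the arc lengths are obtained from the functions (8) by $O((h+k)^2)$ pairwise minima. By Proposition 3, $C$ and $C'$ need a bounded number of further sums and minima for each of the $O(h^2)$ arcs. By (i), one comparison then gives $\mathcal S$. ∎

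### A.5 Recovering the bivariate recursion

Let $l\le s\le\tau$, with $l$ as in (7). Repeat the argument of A.1 for the data $y'_1(\phi),\dots,y'_s(\phi)$, holding $x_s=\alpha$ fixed. Grouping the paths by the vertex $a$ that precedes $s$ gives

$$
L_s(\alpha;y'(\phi))=\min_{l-1\le a<s}\Big\{P_a(\phi)+\sum_{t=a+1}^s f_t(\alpha\gamma^{t-s})\Big\}. \tag{11}
$$

The $s-l+1$ terms in braces are piecewise quadratic in $(\alpha,\phi)$, and for $s=l$ the only term is $f_l$. By (6), the minimum of the $a$th term over $\alpha\ge0$ is $P_a+w_{as}-\lambda$.

To pass from $s-1$ to $s$, we replace $\alpha$ by $\alpha/\gamma$ in each term, adjoin the term $P_{s-1}$, and add $f_s(\alpha)$ to every term. By (9), $P_{s-1}$ equals $\lambda$ plus the minimum of the old terms over $a$ and $\alpha$. This is CJW's Proposition 4. Its mirror image, with $Q$ in place of $P$, is their Proposition 7.

It also follows that, up to additive constants, the minima in (9) and (10) run over the same collections of functions that CJW's algorithm produces after minimizing out $\alpha$. The only other functions we form are minima of at most $k^2$ functions (8), whose numbers of pieces are bounded in terms of $k$ alone. Their convention on the number of pieces therefore covers our computation.

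### A.6 Proof of Proposition 4

The variables $\nu^\top Y$ and $\Pi_\nu^\perp Y$ are independent. Given $\Pi_\nu^\perp Y=\Pi_\nu^\perp y$, we have $Y=y'(\nu^\top Y)$, so the other two conditions say that $\nu^\top Y\in D$. This gives the conditional law. Hence $U=F_{\nu^\top c}(\nu^\top Y)$ is conditionally uniform, which proves the claim about the $p$-value.

Almost surely $0<U<1$, so $D$ has positive length on both sides of $q=\nu^\top Y$. With $\rho=\sigma^2\|\nu\|_2^2$,

$$
\frac{1-F_\mu(q)}{F_\mu(q)}=\frac{\int_{D\cap(q,\infty)}e^{\mu(\phi-q)/\rho}\,e^{-\phi^2/(2\rho)}\,d\phi}{\int_{D\cap(-\infty,q)}e^{\mu(\phi-q)/\rho}\,e^{-\phi^2/(2\rho)}\,d\phi}.
$$

As $\mu$ increases through $\mathbb R$, the numerator increases strictly and continuously from $0$ to $\infty$, and the denominator decreases continuously from $\infty$ to $0$. Thus $\mu\mapsto F_\mu(q)$ is a decreasing bijection onto $(0,1)$. So $\mu_L$ and $\mu_U$ exist and are unique, and $\mu_L\le\nu^\top c\le\mu_U$ if and only if $\eta/2\le U\le1-\eta/2$. ∎

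### A.7 A worked example

We revisit CJW's example, in which $y=(8,4,6,3)$, $\tau=2$, $h=1$, $\gamma=1/2$ and $\lambda=1$. Here $y'(\phi)=(8,\ 5.6-0.4\phi,\ 2.8+0.8\phi,\ 3)$, and the vertices are $0,\dots,4$. For $0<\phi\le14$ the perturbed data are nonnegative, and (6) gives

$$
\begin{gathered}
w_{a,a+1}=1,\qquad w_{02}=w_{24}=1+0.064(\phi-4)^2,\qquad w_{13}=1+0.4\phi^2,\\
w_{03}=w_{14}=w_{13}+\tfrac{128}{105},\qquad w_{04}=w_{13}+\tfrac{256}{85}.
\end{gathered}
$$

By (10), $C=\min\{3,\ 1+0.128(\phi-4)^2\}$ and $C'=2+0.4\phi^2$ on this range.

For $\phi>14$, the path through every vertex gives $C\le3+0.08\phi^2$. Without a spike at $\tau$, the second and third observations alone cost at least $0.4\phi^2$, so $C<C'$.

Hence $\mathcal S\cap(0,\infty)=[\phi_0,\infty)$, where $\phi_0\approx0.837$ is the positive root of $0.272\phi^2+1.024\phi-1.048$. This agrees with the value that CJW report.
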